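# Fixed Parameter Inductive Inference with Few or Loose Deadlines

Claude

*Autonomous unpublished manuscript*

#### Abstract

The inductive inference problem IIP asks whether a Turing machine with at most $s$ states produces $k$ prescribed output bits on $k$ prescribed words, each by its own deadline. Wehar solved it in time $n^{O(k)}$ for fixed $k$. We show that the exponent is governed by the deadlines. For machines with one work tape over a fixed alphabet, we solve IIP exactly in time $2^{O(k\log^2k)}\Delta^{O(\tau)}n^{O(1)}$. Here $\tau$ is at most the number of distinct deadlines, and $\Delta\le n$ measures how tight they are. Thus IIP is fixed parameter tractable in $k$ when the words share one deadline, and also when every deadline exceeds its least feasible value by a fixed factor greater than 1. Some restriction is necessary. For every $\delta>0$, IIP with $\Delta\le n^\delta$ is W[1]-hard under randomized reductions, and it needs time $n^{\Omega(k)}$ under the randomized Exponential Time Hypothesis.

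## 1 Introduction

**Definition 1.1.** A triple $(w,b,t)$ consists of a bit string $w$, a bit $b$, and a deadline $t\ge1$ written in unary. A machine *matches* the triple if on input $w$ it halts within $t$ steps with output $b$. An instance of IIP consists of triples $(w_i,b_i,t_i)$, $1\le i\le k$, and an integer $s$. It asks whether some machine with at most $s$ states matches all of the triples. The restriction to at most $k$ triples is $k$-IIP. The length of an instance is $n$.

As in [16], a machine has a read-only input tape and one work tape. We fix the remaining conventions as follows. The input occupies cells $1,2,\dots$ and is followed by blanks, and a left move at cell 1 has no effect. The work tape is two-way infinite. Its alphabet is any fixed set of $g$ symbols containing 0, 1 and the blank. In one step the machine reads both tapes and either halts with an output bit, or changes state, writes, and moves each head by at most one cell. Logarithms are base 2.

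Problems of this kind have a long history. Gold [6] showed that finding a smallest consistent DFA is NP-hard. Ko [14] studied time-bounded programs with a common deadline, and Hirahara [10] proved that problem NP-hard under randomized reductions, using an unbounded number of examples. The closest work is that of Wehar [16], who proved $k$-IIP $\in$ P for every $k$. His machine stores up to $k-1$ positions at which the words branch apart. This takes about $k\log n$ bits and leads to a search of length $n^{O(k)}$. He left open whether the exponent can be made independent of $k$.

To state our answer we need two measures of the deadlines. We assume that both output bits occur, since otherwise one state suffices.

**Definition 1.2.** Pad every word with blanks. Let $d_i$ be the least $d$ such that $w_i$ differs, within its first $d$ cells, from every $w_j$ with $b_j\ne b_i$. The instance is *feasible* if $d_i\le t_i$ for all $i$. In that case, let $\tau$ be the least size of a set of integers that meets every interval $[d_i,t_i]$, and let
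$$\Delta=\max_i\frac{t_i}{t_i-d_i+1}.$$

A machine sees only $t$ cells in $t$ steps, so no machine matches an infeasible instance. Notice that $1\le\Delta\le n$, and that $\tau$ is at most the number of distinct deadlines.

Theorem 3.1 finds a smallest matching machine, deterministically, in time
$$2^{O(k\log^2k)}\,\Delta^{O(\tau)}\,n^{O(1)}.$$
For fixed $k$ this is at most $n^{O(k)}$, so it contains the main theorem of [16]. The exponent of $n$ becomes an absolute constant if there is a single deadline, however tight, or if $t_i\ge(1+\varepsilon)d_i$ for all $i$. The gain comes from a smaller machine, which stores no branch position in full. It fingerprints its input in real time on its one work tape.

Theorem 4.1 shows that the factor $\Delta^{O(\tau)}$ cannot be avoided. IIP is W[1]-hard in $k$ under randomized reductions. Under the randomized Exponential Time Hypothesis (ETH), the exponent $O(\tau)$ cannot be lowered to $o(\tau)$.

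We borrow several ideas. Storing a string in the targets of transitions goes back to Chaitin [4] and is also used in [16]. Reading positions modulo a period is familiar from the separating words problem [15]. The fingerprints are those of Karp and Rabin [13], shortened by a second prime in the manner of [5]. The reduction follows Hirahara's plan [10] of masking secret shares with keys, so that a short program can unmask only a few of them. It uses linear secret sharing [12] and the dense-source argument of Göös et al. [8]. What we add is that keys of logarithmic length suffice, and that one pair of triples can test $\Omega(\log n)$ bits of a secret through the time at which the machine halts.

We first collect some routines. We then build the smaller machine, and finally prove the lower bound.

## 2 Basic Routines

Every machine that we construct moves its input head right at each step, so step $x$ reads cell $x$. Between routines, the work tape holds one bit string, the *stack*, with the head on the blank to its right. Pushing a bit takes one step and popping a bit takes two. Routines ignore the input unless we say otherwise.

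**Proposition 2.1.** For every $\ell\ge0$ there is a routine with $O(\log(\ell+2))$ states that takes exactly $\ell$ steps and preserves the stack.

*Proof.* We use the counter of [16]. Let $e=\lceil\log(\ell+2)\rceil$. One blank away from the stack, write a number $j<2^e$ with $e$ digits. Count it down, sweeping over all the digits for each decrement, then erase it and return. This uses $O(e)$ states and exactly $A+jB$ steps, where $A,B=\Theta(e)$ do not depend on $j$. Take $j=\lfloor(\ell-A)/B\rfloor$, and spend the remaining fewer than $B$ steps in a chain of new states. If $\ell<A$, use only a chain. ∎

We call such a routine a *wait*.

**Proposition 2.2.** Let $F$ be a polynomial time function on bit strings. There is a routine with $O(1)$ states that replaces the stack $y$ by $F(y)$. Its duration is polynomial in $|y|$ and depends only on $|y|$ and $|F(y)|$.

*Proof.* This is the usual oblivious simulation. Take a one-tape machine for $F$ running in time $T=(|y|+2)^c$. Mark off $T$ simulated cells and a unary counter, coding tracks and markers by blocks of constant length. Make exactly $T$ full sweeps. Each sweep simulates one step, or does nothing if the simulated machine has halted. Then copy out the result and erase the rest. The head movements during marking, sweeping and copying do not depend on the values of the bits. ∎

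The next proposition adapts the encoding of [4]. Part (b) uses the input to reach every entry of the transition table. We will need its exact leading constant.

**Proposition 2.3.** Let $h\ge2$.

(a) Any bit string $y$ with $|y|<h\lfloor\log h\rfloor$ can be pushed by a routine with $h+O(1)$ states in $h^{O(1)}$ steps. The duration depends on neither the input nor the stack.

(b) There is a bit string $x_h$, computable in time $h^{O(1)}$, with the following property. Any $y$ with $|y|<(2g-1)h\lfloor\log h\rfloor$ can be pushed by a routine with $h+O(1)$ states during the steps in which it reads $x_h$ from the input.

*Proof.* We begin with (b). Pad $y$ with $10\cdots0$ to the full length. The routine has storage states $S_1,\dots,S_h$ and a controller of constant size, which is re-entered through a state $S_0$. Of the $2g$ pairs (input bit, work symbol), call (0, blank) *neutral*.

On the neutral pair, $S_j$ writes 1, moves right and passes to $S_{j-1}$. On any other pair $\pi$, it writes 0, moves right and passes to $S_{f(j,\pi)}$. We are free to choose $f(j,\pi)\in\{1,\dots,2^{\lfloor\log h\rfloor}\}$, and we let these $(2g-1)h$ numbers spell out the padded string.

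The controller works one blank away from the stack. It first enters $S_h$ on empty tape. With neutral pairs only, this run writes $1^h$, so the controller learns $h$. It then treats all $(j,\pi)$ in a fixed order. For $\pi=(a,z)$, it places $z$ at distance $h-j$ to the right of the head, on otherwise empty tape, and enters $S_h$. Suppose that the input bit is $a$ at step $h-j+1$ of this run and 0 at its other steps. Then the run writes
$$1^{h-j}\,0\,1^{f(j,\pi)}$$
and returns within $2h$ steps. The controller notes $f(j,\pi)$ and erases the run. At the end it removes the padding and moves $y$ next to the stack.

Let $W=h^{O(1)}$ bound the controller's work before, between and after runs. For each run, $x_h$ contains $0^W1$ followed by the $2h$ input bits that the run requires. It ends with one more copy of $0^W1$. After each piece of work, the controller idles until it reads a 1. This keeps it aligned with $x_h$, and $x_h$ does not depend on $y$.

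For (a), ignore the input and omit the idling. The blank is now neutral, and the work symbol 1 is the only other symbol probed. ∎

The *core* of a machine consists of its table entries for the input symbols 0 and 1, restricted to the states reachable from the start state through such entries. The first $|w|$ steps on input $w$ use only the core.

**Proposition 2.4.** Up to renaming states, the machines with at most $s$ states have at most $2^{(2g-1)s\log s+O(s)}$ different cores.

*Proof.* Suppose the core has $s'\le s$ states. Number them in breadth-first order and list the $2gs'$ entries in that order. Exactly $s'-1$ entries lead to a state not seen before, and the number of that state is implied. The other $(2g-1)s'+1$ entries need at most $\lceil\log s\rceil$ bits for their target. Everything else takes $O(1)$ bits per entry. ∎

## 3 Construction for a Smaller Machine

**Theorem 3.1.** Every feasible instance is matched by a machine with $s$ states, where
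$$s\log s=O(k\log^2k+\tau\log\Delta+\log n).$$
Hence a smallest matching machine can be found, and IIP decided, in deterministic time $2^{O(k\log^2k)}\Delta^{O(\tau)}n^{O(1)}$.

*Proof.* The second statement follows from the first. We test feasibility and then simulate machines in order of size until one matches. There are $2^{O(s\log s)}$ machines with at most $s$ states, and each is tested in polynomial time.

For the first statement, put $\Lambda=\log(k\lceil\log n\rceil)$. We start by choosing stopping times that have short descriptions.

**Claim 3.1.** Some set $D\subseteq\{1,\dots,n\}$ of at most $2\tau$ integers meets every $[d_i,t_i]$, and each of its members has the form $a2^e$ with $a\le2\Delta+1$.

*Proof.* Take a set of $\tau$ integers meeting all the intervals, and let $c$ belong to it. Let $2^e$ be the largest power of two not exceeding $\max(1,c/\Delta)$. An interval $[d_i,t_i]$ containing $c$ has at least $\max(1,t_i/\Delta)\ge2^e$ integers, so it contains a multiple of $2^e$. It therefore contains $2^e\lfloor c/2^e\rfloor$ or $2^e\lceil c/2^e\rceil$. Replace $c$ by these two numbers, discarding any that lie in no interval. Since $c/2^e<2\Delta$, they have the required form. ∎

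Fix $c_i\in D\cap[d_i,t_i]$ for each $i$. The *class* of $i$ after position $x$ is the set of $j$ such that $w_j$ and $w_i$ agree on the first $x$ cells. A class is *pure* if its members have the same output bit. Thus the class of $i$ is pure exactly when $x\ge d_i$.

A *branch position* is a position at which some class splits. There are at most $k-1$ splits in total, each into at most three parts. Every $d_i$ is a branch position.

*Rounds.* Let $L=(k\lceil\log n\rceil)^C$, where the constant $C$ is chosen below. Cut the positions into consecutive slots of length $L$, numbered from 0. There are fewer than $k$ branch positions. So for some $a_0\in\{0,\dots,k-1\}$, no slot whose number is congruent to $a_0$ modulo $k$ contains one. Call these slots *idle*.

Cut the positions after every idle slot, and call the pieces rounds $0,1,2,\dots$. Each round is an *active part* followed by an idle slot. The active part has length $a_0L$ in round 0 and length $(k-1)L$ in every later round. Let $\rho_i\le n$ be the round containing $c_i$.

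Let $K$ be a class at the start of round $\rho$. The pair $(\rho,K)$ is *special* if $\rho=0$, or if $\rho=\rho_i$ for some $i\in K$. Otherwise it is *ordinary*. There are at most $k+1$ special pairs.

*Records.* For each branch position outside round 0, take its offset from the start of its round. Let $m\le k-1$ be the number of distinct offsets obtained. We define a $k$-bit *record* for each word $w_i$ and round $\rho$. Let $K$ be the class of $i$ at the start of that round.

- If $(\rho,K)$ is special, the record is the least index in the class of $i$ at the end of the round, written with $\lceil\log(k+1)\rceil$ bits and followed by zeros.
- If $(\rho,K)$ is ordinary, look at the symbols of $w_i$ at the $m$ offsets in this round. They form a bit string $y$ followed by blanks. The record is $y10^{k-1-|y|}$, which determines all $m$ symbols.

Let $H_i(\rho)$ be the integer whose binary digits are the records of $w_i$ in rounds $0,\dots,\rho-1$.

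**Claim 3.2.** $H_i(\rho)=H_j(\rho)$ if and only if $i$ and $j$ are in the same class at the start of round $\rho$.

*Proof.* We use induction on $\rho$, the case $\rho=0$ being trivial. Records have a fixed length, so histories that differ stay different. Suppose that $i$ and $j$ start round $\rho$ in the same class. Then they use the same kind of record. If they end the round in the same class, their records agree. If not, special records differ by definition. Ordinary records also differ, because the first difference between the words is a branch position and so lies at one of the $m$ offsets. ∎

*Fingerprints.* Consider the nonzero differences $H_i(\rho)-H_j(\rho)$ with $\rho\in\{\rho_1,\dots,\rho_k\}$. There are at most $k^3$ of them, and each has fewer than $kn$ prime factors. So one of the first $k^4n$ primes divides none of them. Call it $p$, and note that $p=n^{O(1)}$.

Apply the same argument to the nonzero differences of the residues $H_i(\rho)\bmod p$. Each has at most $\log p$ prime factors, so some prime $p'=(k\log n)^{O(1)}$ divides none of them. Put
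$$\varphi_i=(H_i(\rho_i)\bmod p)\bmod p'.$$
By Claim 3.2, we have $(H_j(\rho_i)\bmod p)\bmod p'=\varphi_i$ exactly when $j$ is in the class of $i$ at the start of round $\rho_i$.

The machine keeps a self-delimiting *data string* with the following contents:

- the numbers $k,L,a_0,p,p'$;
- the members of $D$, each written as a pair $(a,e)$;
- for each $i$, the number $\varphi_i$ and a pointer to $c_i$ in $D$;
- two registers $\rho$ and $H$ of $\Theta(\log n)$ bits each, initially zero.

Its length is
$$N=O(\log n+\tau\log\Delta+k\Lambda+\log L),$$
where the implied constant does not depend on $C$.

Let $F$ be the following polynomial time function of a data string followed by a record $R$. It increments $\rho$ and replaces $H$ by $(2^kH+R)\bmod p$. It then finds the least $i$ with $\rho_i=\rho$ and $\varphi_i=H\bmod p'$, taking $i=0$ if there is none. It returns the new data string followed by $i$, written with $\lceil\log(k+1)\rceil$ bits.

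Suppose that $F$ has been fed the records of $w_j$ in order, and let $K$ be the class of $j$ at the start of the coming round $\rho$. Then $i=0$ if $(\rho,K)$ is ordinary. Otherwise $i\in K$ and $\rho_i=\rho$, so $i$ identifies the special pair.

*The active part.* One group of states serves all ordinary pairs. It waits from each of the $m$ offsets to the next, and at each offset it pushes one bit of the record. A flag in the state remembers whether it has sampled a blank in this round. It pushes the sampled bit before the first blank, 1 at the first blank, and 0 afterwards. It then waits for the end of the active part. This takes $O(k)$ waits and $O(k)$ other states.

Each special pair $(\rho,K)$ has its own group of states, which keeps the current class in the state. If $K$ is pure, the group halts at its first step with the common output bit. Otherwise it waits for the position in this round at which the class splits, reads the symbol there, and passes to the appropriate subclass. If the subclass is pure, it halts in that same step. If not, it continues in the same way. When no split remains in the round, it waits for the end of the active part and exits.

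Each split occurs in at most one special group. So the special groups together have $O(k)$ waits, splits and exits. The machine starts in the group for round 0.

*The idle slot.* The machine does four things.

1. In exactly $k$ steps, it completes the record on the stack. An exit of a special group pushes its index with its own states and then joins a shared chain that pushes zeros. The ordinary group pushes its remaining $k-m$ bits and waits $m$ steps.
2. In a round other than 0, it applies $F$ by Proposition 2.2. In round 0 the stack holds only the record. There the machine pushes the data string followed by $01^k$, using Proposition 2.3(a). It then applies the fixed function that reads off $k$, deletes $01^k$, exchanges the record with the data string, and applies $F$.
3. It pops $i$ through a binary tree of $O(k)$ states.
4. It waits for the end of the slot and enters the group selected by $i$.

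Round 0 has its own copy of the states for these four tasks. Within each copy, the duration of tasks 1–3 is a fixed number, independent of the word and the round. So the waits in task 4 have fixed lengths.

We must check that tasks 1–3 fit in the slot. Put $Y=k\lceil\log n\rceil\ge2$. Then $N+k=O(CY)$, so the tasks take at most $(c_1CY)^{c_2}$ steps, with $c_1,c_2$ independent of $C$. This is at most $L=Y^C$ once $C$ is a large enough constant. We fix such a $C$.

*Correctness.* Run the machine on $w_j$. By induction, until it halts it starts every round on time and in the correct group. From round 1 on, it does so with registers $\rho$ and $H_j(\rho)\bmod p$. Whenever it halts, it outputs the bit of a pure class containing $j$, which is $b_j$.

If it has not halted earlier, it enters round $\rho_j$ in a special group. If $d_j$ precedes that round, the class is already pure and the machine halts at the first step of the round, which is at most $c_j$. Otherwise $d_j\le c_j$ is a branch position of that round. It lies in the active part, and the machine halts at step $d_j$. In both cases it halts by step $c_j\le t_j$.

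*Size.* There are $O(k)$ waits, each of length at most $kL$ and hence with $O(\Lambda)$ states. Printing the data takes $O(N/\log N)$ states, and everything else takes $O(k\log k)$. Thus $s=O(k\Lambda+N/\log N)$, which gives
$$s\log s=O(k\Lambda^2+N)=O\big(k\log^2k+k(\log\log n)^2+\tau\log\Delta+\log n\big).$$
If $k\ge\sqrt{\log n}$, then $k(\log\log n)^2=O(k\log^2k)$. Otherwise it is $O(\log n)$. This proves the theorem. ∎

**Corollary 3.2.** IIP can be solved

1. in time $2^{O(k\log^2k)}n^{O(r)}$ on instances with $r$ distinct deadlines;
2. in time $2^{O(k\log^2k)}(1+1/\varepsilon)^{O(k)}n^{O(1)}$ on instances with $t_i\ge(1+\varepsilon)d_i$ for all $i$;
3. in time $f(k)\,n^{O(1)}$, for some function $f$, on any family of instances with $\Delta=n^{o(1)}$.

*Proof.* In case 1 we have $\tau\le r$ and $\Delta\le n$. In case 2 we have $\Delta\le1+1/\varepsilon$. In case 3 we have $\Delta^k\le n$ as soon as $n$ exceeds a bound depending on $k$. ∎

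## 4 Hardness for Many Deadlines

Randomized ETH asserts that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT on $z$ variables in time $O(2^{\eta z})$.

**Theorem 4.1.** Fix $\delta>0$, and restrict IIP to feasible instances with $\Delta\le n^\delta$.

1. Under randomized many-one reductions, the problem is W[1]-hard with parameter $k$, and it is NP-hard.
2. Assume randomized ETH. Then there is $\varepsilon>0$ such that, for every sufficiently large $k$, no bounded-error algorithm decides the restricted $k$-IIP in time $O(n^{\varepsilon k})$.

*Proof.* We reduce from gap maximum likelihood decoding, $\gamma$-MLD. An instance consists of vectors $v_1,\dots,v_\nu,u$ over $\mathbb F_2$ and an integer $\kappa$ with $1\le\kappa\le\nu$. In a yes-instance, $u$ is a sum of at most $\kappa$ of the $v_j$. In a no-instance, $u$ is not a sum of at most $\gamma\kappa$ of them. We use two known results.

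- For every $\gamma>1$, the problem is NP-hard [1], and it is W[1]-hard with parameter $\kappa$ [2].
- There are constants $\gamma>1$ and $c$ such that the following holds for every fixed $\kappa$. A 3-SAT formula with $z$ variables, each occurring at most four times, reduces deterministically in time $O(2^{cz/\kappa})$ to an instance of $\gamma$-MLD with parameter $\kappa$. This is due to Gupta, Lin and Zheng [9, Lemmas 3.1, 3.4 and 3.5], building on [3].

For each fixed $\gamma>1$, we will give a randomized polynomial time reduction from $\gamma$-MLD to the restricted problem. It produces $O(\kappa)$ triples, always preserves yes-instances, and preserves no-instances with probability at least $9/10$.

Part 1 is then immediate. For part 2, choose $\kappa=\Theta(k)$ so that the reduction produces at most $k$ triples. An $O(n^{\varepsilon k})$ algorithm would then decide the formulas above in time $2^{O(\varepsilon z+z/k)}$. By the sparsification lemma [11], this contradicts randomized ETH when $\varepsilon$ is small and $k$ is large.

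*Keys and samples.* Add the zero vector to the list. In a yes-instance, $u$ is now a sum of exactly $\kappa$ listed vectors, with repetition allowed. Fix an integer $C$ with $\gamma(C-4)\ge C+3$. Put
$$\beta=\max(\beta_0,\lceil\log\nu\rceil),\qquad q=2^\beta,\qquad\lambda=C\beta,$$
where $\beta_0\ge2$ is a large constant. We identify $\mathbb F_2^\beta$ with $\{0,\dots,q-1\}$.

Choose uniformly random *keys* $r=(r_1,\dots,r_\nu)$, with each $r_j\in\mathbb F_2^\lambda$. A *sample* is drawn as follows. Choose independent uniform matrices $U,Z_1,\dots,Z_\nu$ over $\mathbb F_2$, each with $\beta$ rows, and set
$$y_j=Uv_j+Z_jr_j,\qquad\sigma=Uu.$$
The *view* of the sample is $(Z_j,y_j)_{j\le\nu}$, and its *secret* is $\sigma$. If $u=v_{j_1}+\dots+v_{j_\kappa}$, then $\kappa$ keys recover the secret from the view:
$$\sigma=\sum_{a=1}^{\kappa}(y_{j_a}+Z_{j_a}r_{j_a}).\tag{1}$$

A *predictor* is any function of the view and of its own independent coins. Let $P_A(r)$ be the probability that the predictor $A$ outputs the secret of a sample drawn with keys $r$.

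**Claim 4.1.** In a no-instance, every predictor $A$ satisfies
$$\Pr_r\,[P_A(r)>2/q]\le2^{-(C+3)\kappa\beta}.$$

*Proof.* Let $R$ be the set of $r$ with $P_A(r)>2/q$, and let $\mu$ be its density. Since $\gamma(C-4)\ge C+3$, it suffices to derive a contradiction from $\mu>2^{-\gamma\kappa(\lambda-4\beta)}$.

Draw $r$ uniformly from $R$. Let $B\subseteq\{1,\dots,\nu\}$ be maximal such that $\Pr[r_B=\alpha]\ge q^{-4|B|}$ for some value $\alpha$. The empty set has this property, so $B$ exists. We have
$$2^{-4\beta|B|}\le\Pr[r_B=\alpha]\le2^{-\lambda|B|}/\mu,$$
and therefore $|B|<\gamma\kappa$. It follows that $u$ is outside the span of $\{v_j:j\in B\}$.

From now on, condition on $r_B=\alpha$. By maximality, for every $J$ disjoint from $B$, each value of $r_J$ has probability at most $q^{-4|J|}$.

Put $\nu'=\nu-|B|$. For fixed matrices $Z=(Z_j)_j$, let $\pi_Z$ be the distribution of the masks $(Z_jr_j)_{j\notin B}$. Let $r'$ be an independent copy of $r$. Over the choice of $Z_j$, the event $Z_jr_j=Z_jr'_j$ has probability 1 if $r_j=r'_j$, and $1/q$ otherwise. Hence
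$$
\begin{aligned}
q^{\nu'}\,\mathbb E_Z\|\pi_Z\|_2^2
&=\mathbb E_{r,r'}\prod_{j\notin B}\big(1+(q-1)\mathbf 1[r_j=r'_j]\big)\\
&=\sum_{J\cap B=\emptyset}(q-1)^{|J|}\Pr[r_J=r'_J]\\
&\le(1+q^{-3})^{\nu}\le1+2q^{-2},
\end{aligned}
$$
where the last step uses $\nu\le q$. By Cauchy–Schwarz, the expected statistical distance of $\pi_Z$ from uniform is at most $\frac12\sqrt{2q^{-2}}<1/q$.

The matrix $U$ is independent of $Z$ and $r$. So replacing the masks outside $B$ by fresh uniform vectors changes the success probability of $A$ by less than $1/q$. After this replacement, the view depends on $U$ only through the vectors $Uv_j$ with $j\in B$. The secret $Uu$ is uniform and independent of those vectors, so $A$ succeeds with probability at most $1/q$.

Thus the average of $P_A(r)$ over a nonempty subset of $R$ is at most $2/q$. This contradicts the definition of $R$. ∎

*The number of states.* A list of $\kappa$ indices with their keys has $\ell=(C+1)\kappa\beta$ bits. Let $h\ge2$ be least with $(2g-1)h\lfloor\log h\rfloor>\ell$. Set $s=h+c_0$, where $c_0$ is the constant number of additional states used by the machine described below.

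As $\ell$ grows, $(2g-1)s\log s+O(s)=(1+o(1))\ell$. We choose $\beta_0$ large enough that, by Proposition 2.4, the machines with at most $s$ states have at most
$$2^{(C+2)\kappa\beta}\tag{2}$$
cores.

*The triples.* Draw $m=2(C+3)\kappa$ independent samples with the same keys. For sample $i$, form the string
$$X_i=x_h\;E_i\;0^W1.$$
Here $x_h$ comes from Proposition 2.3(b). The string $E_i$ encodes $i$, the numbers $\kappa,\beta,\lambda,\nu$, and the view, with a 1 before each bit and a 0 at the end. The number $W$ is a sufficiently large polynomial in $\kappa$ and $q$. We use fields of fixed width, so all the $X_i$ have the same length $x$.

We may assume that $1/\delta$ is an integer. Put $G=\max(x,(2q+2)^{1/\delta})$. For $T=T_0\cdots T_{q-1}\in\{0,1\}^q$, let $\operatorname{tail}(T)$ be the concatenation of the $q$ blocks $1T_j0^{G-2}$.

For sample $i$, with secret $\sigma$, choose a fresh uniform $T$. Let $T'$ be $T$ with bit $\sigma$ flipped. Output the two triples
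$$(X_i\operatorname{tail}(T),\,T_\sigma,\,t)\quad\text{and}\quad(X_i\operatorname{tail}(T'),\,1-T_\sigma,\,t),\qquad t=x+(\sigma+1)G.$$
This gives $2m=O(\kappa)$ triples in polynomial time.

The two words first differ at position $d=x+\sigma G+2$, while words from different samples differ within their first $x$ cells. So the interval of both triples is $[d,t]$. The instance is feasible, and
$$\Delta\le\frac{(q+1)G}{G-1}\le2q+2\le G^\delta\le n^\delta.$$

*Yes-instances.* While reading $x_h$, the machine prints the $\kappa$ indices of a solution and their keys. It then copies the contents of $E_i$ to the work tape. While reading $0^W$, it computes $\sigma$ by (1), writes $1^\sigma$, and puts the work head at the start of this string. It then idles until it reads the last bit of $X_i$.

At the first cell of each block of the tail, it looks at the work symbol. If this is 1, it moves the work head right, skips the next input cell, and idles until the next block. If it is blank, it halts at the next step and outputs the input bit that it reads there. So it halts at step $d$ with the correct bit.

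Apart from the $h$ storage states, this is one fixed program. It therefore has $h+c_0=s$ states.

*No-instances.* For each core $Q$ and each $i\le m$, define a predictor $A_{Q,i}$. Given a view, it forms $X_i$, draws $T$, and runs $Q$ on $X_i\operatorname{tail}(T)$ for at most $x+qG$ steps. If $Q$ halts at step $\theta$, the predictor outputs $\lceil(\theta-x)/G\rceil-1$.

Suppose that a machine with core $Q$ matches both triples of sample $i$. The deadline does not exceed the length of the words, so only $Q$ is used. The machine cannot halt before step $d$, because it would then give the same answer on both words. Hence $d\le\theta\le t$, and $A_{Q,i}$ outputs the secret when its coins are the string $T$ of this sample.

Fix $Q$. By Claim 4.1, except with probability $m2^{-(C+3)\kappa\beta}$ over the keys, all $m$ predictors have success probability at most $2/q$. Given such keys, the samples and their strings $T$ are independent. So $Q$ matches all the triples with probability at most
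$$(2/q)^m\le2^{-\beta m/2}=2^{-(C+3)\kappa\beta}.$$
By (2) and a union bound, the probability that some machine with at most $s$ states matches all the triples is at most $(m+1)2^{-\kappa\beta}$. This is at most $1/10$ when $\beta_0$ is large. ∎

## 5 Conclusion

The two theorems locate the difficulty of IIP in its deadlines. The exponent of $n$ is independent of $k$ when the number of distinct deadlines is bounded, or when $\Delta=n^{o(1)}$. With many deadlines, the bound $\Delta\le n^\delta$ still allows W[1]-hardness under randomized reductions. Since $\Delta\le n$ and $\tau\le k$, randomized ETH rules out time $f(k)\Delta^{o(\tau)}n^{O(1)}$ for every function $f$. Under the same hypothesis, no constant $c$ places every $k$-IIP in DTIME$(n^c)$, which settles conditionally the question raised in [16].

Wehar also asked how little space suffices for $k$-IIP. A teaching set argument, in the sense of [7], shows that logarithmic space suffices for every $k$ exactly when P = L.

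**Proposition 5.1.** For some fixed $k$, $k$-IIP is P-complete under logarithmic space reductions.

*Proof.* Membership in P follows from Theorem 3.1. Let $M$ be a machine with $s$ states that decides a P-complete language within a polynomial time bound $T$. Consider each of the finitely many machines with at most $s$ states that fails to match some triple $(w,M(w),T(|w|))$, and choose one such triple for it. Let $S$ be the finite set of chosen triples.

The machine $M$ matches $S$. Any machine with at most $s$ states that matches $S$ agrees with $M$ on every input, within time $T$. So $M$ accepts $y$ exactly when $S\cup\{(y,1,T(|y|))\}$, with state bound $s$, is a yes-instance. Take $k=|S|+1$. ∎

We do not know whether the reduction in Theorem 4.1 can be made deterministic, or whether the factor $2^{O(k\log^2k)}$ in Theorem 3.1 can be lowered to $2^{O(k)}$.
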